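\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Note on two-stage group testing in graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vorobyev showed that a defective edge in any graph with $m$ edges can be found in three stages with $(1+o(1))\log_2m$ group tests. We prove that the third stage is necessary. For large $m$, the hardest graphs require between $1.0299\log_2m$ and $1.0365\log_2m$ tests in two stages. We find the exact constant, $1.0299\ldots$, for randomized 2-stage algorithms that never err but may exceed their budget of tests with probability $\delta$, where $\delta\to0$ and $\delta=m^{-o(1)}$. We also show that the exact worst-case constant for non-adaptive search in bipartite graphs is $4/3$.
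\end{abstract}

\section*{Introduction}
In group testing~\cite{dorfman} an unknown set of defective elements has to be recovered from tests, each of which reports whether a chosen subset contains a defective. In the generalized problem~\cite{gls} the defective set is known to be an edge of a given hypergraph. We consider the case of a graph with $m$ edges. Logarithms are binary, and $L=\log m$.

At least $L$ tests are always needed. Adaptively, $\lceil L\rceil+1$ tests are enough~\cite{damaschke}; see~\cite{triesch} for hypergraphs. Vorobyev proved that $(1+o(1))L$ tests suffice in two stages for the complete graph~\cite{vor19}, and in three stages for every graph~\cite{vor22}. De Bonis~\cite{db23,db24} gave algorithms with few stages for hypergraphs, concentrating on the dependence on the size of the edges. For one stage, the bound of Coppersmith and Shearer~\cite{cs} shows that the complete graph needs $(1.0004-o(1))L$ tests. For two stages in graphs we know of no earlier lower bound with a leading constant above $1$.

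We show that the number of stages in~\cite{vor22} cannot be reduced, and we compute the price of dropping one. A first stage of $t$ tests gives every vertex $v$ a column $x_v\in\{0,1\}^t$, and the \emph{outcome} of a pair $uv$ is $x_u\vee x_v$. The second stage depends on the observed outcome $y$ and must distinguish all edges with this outcome. A randomized algorithm is a probability distribution on such algorithms, so its answer is always correct. Let $T_2(m,\delta)$ be the least $T$ such that every graph with at most $m$ edges has a randomized 2-stage algorithm which, for each defective edge, uses more than $T$ tests with probability at most $\delta$. Thus $T_2(m,0)$ is the usual deterministic worst-case number of tests.

Let $h$ be the binary entropy function and $\varphi=(\sqrt5-1)/2$. Put
\begin{gather*}
\lambda=1-h(\varphi)\approx0.04058,\qquad
\mu=\max_{0\le z\le1}\bigl(h(z^2)+zh(z)\bigr)-1\approx0.61692,\\
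\tau=\frac1{3\lambda+2\mu}\approx0.7377,\qquad c=1+\lambda\tau\approx1.02994 .
\end{gather*}
These constants satisfy
\begin{equation}\label{eq:c}
3c/2+\mu\tau=2 .
\end{equation}
Theorems~\ref{th:lower} and~\ref{th:upper} give
\[
1.0299L\le T_2(m,0)\le1.0365L
\]
for large $m$, and
\[
T_2(m,\delta)=(c+o(1))L\qquad\text{if $\delta\to0$ and $\delta=m^{-o(1)}$.}
\]
We do not determine the exact constant for $\delta=0$.

In addition, we prove that non-adaptive search in the hardest bipartite graphs takes $(4/3+o(1))L$ tests. This also raises the non-adaptive lower bound for general graphs from $1.0004$ to $4/3$.

The degree classes, the constant weight columns, and the control of the remaining edges through degrees and matchings come from~\cite{vor19,vor22}. The idea of defeating all vertex labelings by one random graph comes from Bollob\'as and Pikhurko~\cite{bp}. They studied labelings with distinct sums or differences on the edges, where the exponent $4/3$ also arises.

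\section*{Lower bound for 2-stage algorithms}
\begin{theorem}\label{th:lower}
If $0\le\delta=o(1)$, then $T_2(m,\delta)\ge(c-o(1))L$.
\end{theorem}

The graph has two components. In a cone over an expander every test of the first stage wastes $\lambda$ bits, so this stage must be short. In a random graph on $m^{c/2}$ vertices a short first stage leaves too much for the second. For the latter we need the following fact.

\begin{proposition}\label{pr:rainbow}
Color a set $P$ with at most $N\le|P|/4$ colors, and keep each element independently with probability $p\le1/2$. The probability that the kept elements have distinct colors is at most
\[
\exp\Bigl(-\tfrac1{100}\min\bigl(p|P|,\;p^2|P|^2/N\bigr)\Bigr).
\]
\end{proposition}
\begin{proof}
Let $k=\lfloor\min(1/p,|P|/(2N))\rfloor\ge2$. There are at least $|P|/(2k)$ disjoint monochromatic sets of size $k$. Each contains two kept elements with probability at least $\binom k2p^2(1-p)^{k-2}\ge k^2p^2/(4e)$. So the probability in question is at most $\exp(-|P|kp^2/(8e))$, and $k\ge\frac14\min(1/p,|P|/N)$.
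\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Fix $0<\varepsilon<0.01$, let $m$ be large, and put $T=\lfloor(c-\varepsilon)L\rfloor$. On the triangle $0\le q\le z\le1$ the function $zh(q/z)$ is uniformly continuous and nondecreasing in $z$. Hence there is $0<\xi\le\varepsilon$ such that on this triangle
\begin{equation}\label{eq:xi}
zh(q/z)\le\sqrt q\,h(\sqrt q)+\varepsilon/2\qquad\text{whenever }z^2\le q+\xi .
\end{equation}
Put $\beta=\xi^3/500$. Given a deterministic algorithm, call an edge \emph{expensive} if the algorithm spends more than $T$ tests on it. We construct a graph with edge set $E_1\cup E_2\cup E_3$ of size at most $m$ such that, for every algorithm, at least a $\beta$ fraction of some $E_i$ is expensive. Averaging over a random edge of a random $E_i$ then gives $T_2(m,\delta)>T$ for all $\delta<\beta/3$.

\medskip
\emph{Long first stage: $t>\tau L$.}
Take a set $W$ of $n_0=\lfloor m/L^2\rfloor$ vertices. Let $E_1$ join one further vertex to all of $W$. Let $E_2$ be a graph on $W$ with $(1/2+o(1))n_0L$ edges in which every set of $zn_0$ vertices spans $(z^2+o(1))|E_2|$ edges. A random graph with edge probability $L/n_0$ has these properties, by the Chernoff bound and a union bound over $2^{n_0}$ sets.

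We claim that
\begin{equation}\label{eq:golden}
2\varphi h(z)+h(z^2)\le(2\varphi+1)(1-\lambda),\qquad0\le z\le1 .
\end{equation}
Since $\varphi^2=1-\varphi$, at $z=\varphi$ equality holds and the derivative of the left side vanishes. The left side is concave, because its second derivative multiplied by $\ln2$ equals
\[
-\frac{2\varphi}{z(1-z)}+2\ln\frac{1-z^2}{z^2}-\frac4{1-z^2}<-\frac1z+4\ln\frac1z-4<0 .
\]
This proves~\eqref{eq:golden}.

We may assume $t\le T$. Let $Y_i$ be the outcome of a uniformly random edge of $E_i$. A test that omits a fraction $z$ of $W$ contributes at most $h(z)$ to the entropy $\mathrm H(Y_1)$, and at most $h(z^2)+o(1)$ to $\mathrm H(Y_2)$. By~\eqref{eq:golden}, $\mathrm H(Y_i)\le(1-\lambda)t+o(L)$ for some $i\in\{1,2\}$. An edge that is not expensive is one of at most $2^{T-t}$ edges with its outcome. If less than a $\beta$ fraction of $E_i$ were expensive, the conditional entropy of the edge given $Y_i$ would satisfy
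\[
L-(1-\lambda)t-o(L)\le\log|E_i|-\mathrm H(Y_i)\le T-t+\beta L .
\]
This gives $T\ge(c-\beta-o(1))L$, a contradiction.

\medskip
\emph{Short first stage: $t\le\tau L$.}
Let $E_3$ be a random graph on $n=\lceil m^{c/2}\rceil$ new vertices with edge probability $p=m/(2n^2)$. From now on we consider only these vertices. Let $\zeta(x)$ be the fraction of zeros in a column $x$, with $\zeta=1$ if $t=0$. Call a pair $uv$ \emph{balanced} if
\[
\max\bigl(\zeta(x_u),\zeta(x_v)\bigr)^2\le\zeta(x_u\vee x_v)+\xi .
\]

Every first stage has at least $4\beta n^2$ balanced pairs. Indeed, there are a number $z\ge0$ and a set $U$ of at least $\xi n/5$ vertices on which $z\le\zeta(x_u)\le z+\xi/4$. By the Cauchy--Schwarz inequality, the mean of $\zeta(x_u\vee x_v)$ over $U\times U$ is at least $z^2$. So at least a $\xi/2$ fraction of $U\times U$ has $\zeta(x_u\vee x_v)\ge z^2-\xi/2$. These pairs are balanced, and they give at least $\xi^3n^2/100-n\ge4\beta n^2$ unordered pairs of distinct vertices.

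A \emph{scheme} consists of
\begin{itemize}
\item a first stage with $t\le\tau L$ tests;
\item a set $\mathcal Y\subseteq\{0,1\}^t$ of columns with a common value $\zeta=q$, such that the set $P$ of balanced pairs with outcome in $\mathcal Y$ has size at least $\beta n^2/L$;
\item a column $x_v^y\in\{0,1\}^{T-t}$ for every $v$ and $y\in\mathcal Y$ such that $y$ covers $x_v$ and $\zeta(x_v)^2\le q+\xi$.
\end{itemize}
The scheme colors a pair $uv\in P$ with outcome $y$ by $(y,\,x_u^y\vee x_v^y)$. We show that the following hold with probability $1-o(1)$.
\begin{enumerate}
\item $0<|E_3|\le pn^2=m/2$.
\item For every first stage with $t\le\tau L$ and every set of outcomes, if at least $2\beta n^2$ pairs have their outcome in this set, then at least $\beta pn^2$ of them lie in $E_3$.
\item In every scheme two edges of $P\cap E_3$ have the same color.
\end{enumerate}
The first two follow from the Chernoff bound. In the second, each choice fails with probability $e^{-\Omega(m)}$, and for each $t$ there are $2^{nt+2^t}\le2^{m^{3/4}}$ choices.

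For the third, fix $t$ and $q$, and put $g=\sqrt q\,h(\sqrt q)$. A scheme uses at most $N=2^{T-t+th(q)}\le m^{c-\varepsilon}\le|P|/4$ colors. By Proposition~\ref{pr:rainbow} it violates property~3 with probability at most $e^{-R}$, where
\[
R=m^{-o(1)}\min(m,\,m^2/N)\ge m^{0.9}.
\]
A column with $\zeta=z$ is covered by $\binom{zt}{qt}$ columns with $\zeta=q$. So by~\eqref{eq:xi} the logarithm of the number of schemes is at most
\[
nt+2^t+T\cdot n2^{tg}m^{\varepsilon/2}.
\]
The first two terms are $o(R)$. So is the third, for two reasons. First, $\max_z zh(z)<0.62$ gives $n2^{tg}m^{\varepsilon/2}\le m^{0.98}$. Second, $g\le\mu+1-h(q)$ and~\eqref{eq:c} give
\[
n2^{tg}\le2m^{c/2+\mu\tau}2^{t-th(q)}=2m^{2-c}2^{t-th(q)}\le2m^{-\varepsilon}\cdot m^2/N .
\]
A union bound over the schemes and the $O(L^2)$ pairs $(t,q)$ proves property~3.

Fix $E_3$ with these properties, and suppose that less than a $\beta$ fraction of it is expensive. By properties 1 and 2, fewer than $2\beta n^2$ pairs have the outcome of an expensive edge of $E_3$. At least $2\beta n^2$ balanced pairs remain, and the outcomes of at least $\beta n^2/L$ of them have the same value of $\zeta$. Let $\mathcal Y$ be the set of these outcomes. Let $x_v^y$ be the second-stage columns of the algorithm, padded with zeros, or arbitrary columns if no edge of $E_3$ has outcome $y$. We obtain a scheme, and by property~3 the algorithm fails to distinguish two edges. This contradiction completes the proof.
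\end{proof}

\section*{2-stage algorithms}
\begin{theorem}\label{th:upper}
\emph{(a)} For large $m$, $T_2(m,0)\le1.0365L$.

\emph{(b)} If $0<\delta<1$ and $\delta=m^{-o(1)}$, then $T_2(m,\delta)\le(c+o(1))L$.
\end{theorem}

We prepare the second stage first.

\begin{proposition}\label{pr:second}
\emph{(i)} In a bipartite graph with sides $A,B$ and maximum degrees $\Delta_A,\Delta_B$ on these sides, the defective edge can be found with $\log(|A|\Delta_A\Delta_B)+O(1)$ non-adaptive tests.

\emph{(ii)} In a graph with $M$ edges and maximum degree $\Delta$, it can be found with $\max(\log(M\Delta),4\log\Delta)+O(1)$ non-adaptive tests.
\end{proposition}
\begin{proof}
(i) Color $B$ greedily with $\Delta_A\Delta_B$ colors so that vertices with a common neighbor get different colors. Tests inside $A$ read the binary index of one endpoint, and tests inside $B$ read the color of the other.

(ii) Take $S=\lceil\max(\log(M\Delta),4\log\Delta)\rceil+12$ tests, each omitting every vertex independently with probability $1/\sqrt2$. Two disjoint edges get the same outcome with probability $2^{-S}$, and two adjacent edges with probability $2^{-S/2}$. The probabilities of such events involving a given vertex add up to at most $M\Delta2^{-S}+2\Delta^22^{-S/2}<1/16$. By the local lemma~\cite{mr}, events of probability at most $1/8$ can all be avoided if, for each of them, the events sharing a variable with it have total probability at most $1/4$. This applies, since each event involves at most four vertices.
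\end{proof}

Write $F\lesssim F'$ if $F\le m^{o(1)}F'$, uniformly in the graph and the outcome, and let $u^+=\max(u,0)$. A sum of independent indicators with mean at most $u$ exceeds $L^2\max(1,u)$ with probability at most $2^{-L^2}$. We call this the \emph{tail bound}. It allows a union bound over $m^{O(1)}$ events.

Let $\Gamma$ be a graph whose edges join $A$ to $B$, where these sets are disjoint or equal. Let $a,b\in[0,1]$ and $\sigma=\min(1,a+b)$. Assume that $|A|\lesssim m^a$ and $|B|\lesssim m^b$, and that the degrees are $\lesssim m^{\sigma-a}$ in $A$ and $\lesssim m^{\sigma-b}$ in $B$. Give the vertices independent columns of length at most $L$, with distribution $\nu_A$ on $A$ and $\nu_B$ on $B$. If $A=B$, all parameters of the two sides are taken equal.

Let $\Gamma_y$ consist of the edges with outcome $y$. Call a column $x$ in the support of $\nu_A$ \emph{compatible} with $y$ if $\nu_B\{x':x\vee x'=y\}>0$. Let $\pi_A$ be the maximum of this probability over the support, and let $\rho_A$ be the $\nu_A$-probability of being compatible. Define $\pi_B$ and $\rho_B$ symmetrically.

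\begin{proposition}\label{pr:residual}
With probability at least $1-m^{-2}$ the following holds for all $y$. Suppose that
\[
\rho_A\pi_A,\ \rho_B\pi_B\lesssim m^{-H},\qquad\pi_A\lesssim m^{-H_A},\qquad\pi_B\lesssim m^{-H_B},
\]
and put $d_A=(\sigma-a-H_A)^+$ and $d_B=(\sigma-b-H_B)^+$. If $A\ne B$, the defective edge of $\Gamma_y$ can be found with
\[
\bigl(\max\{\sigma-H+\min(d_A,d_B),\ d_A+d_B\}+o(1)\bigr)L
\]
non-adaptive tests. If $A=B$, the same holds with $4d_A$ in place of $d_A+d_B$.
\end{proposition}
\begin{proof}
Let $D_A=\max(1,m^{\sigma-a}\pi_A)$, and let $n_A$ be the number of non-isolated vertices of $\Gamma_y$ in $A$. By the tail bound, $n_A\lesssim\max(1,m^a\rho_A)$. After conditioning on the column of a vertex, the same bound shows that all degrees of $\Gamma_y$ in $A$ are $\lesssim D_A$. The same holds for $B$. The expected number of matchings of size $j$ in $\Gamma_y$ is at most $(eu/j)^j$, where $u=|E(\Gamma)|\rho_A\pi_A$. So the size of the largest matching also obeys the tail bound, and it is $\lesssim\max(1,m^{\sigma-H})$.

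Put $M=\max(m^{\sigma-H},D_A,D_B)$. We claim that $n_AD_A\lesssim M$. If $D_A>1$, then $n_AD_A\lesssim\max(D_A,m^\sigma\rho_A\pi_A)\lesssim M$. If $D_A=1<D_B$, then $n_A\le|E(\Gamma_y)|\lesssim n_BD_B\lesssim M$ in the same way. If $D_A=D_B=1$, then all degrees are $\lesssim1$ and every edge meets a largest matching, so $n_A\lesssim M$. By symmetry, $n_BD_B\lesssim M$.

Proposition~\ref{pr:second}(i) now gives $\log M+\log\min(D_A,D_B)+o(L)$ tests, which is at most the stated number. If $A=B$, use $|E(\Gamma_y)|\lesssim n_AD_A\lesssim M$ and Proposition~\ref{pr:second}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
\emph{Constants.} Put
\[
s=1/\sqrt2,\quad f(z,z')=h(zz')+zh(z')-1,\quad\psi(z)=h(z)-(1-z)\log(1+\sqrt2).
\]
The function $f(z,z)$ is at most $1/2$ on $[0,1/2]$ and is concave on $[1/2,1]$. Its derivative is about $0.013$ at $0.705$ and about $-0.006$ at $0.706$. So it attains its maximum $\mu$ at a point $z_*\in(0.705,0.706)$. Direct evaluation gives $h(z_*)>h(s)=0.87242\ldots$, $\psi(s)=1/2$, $\psi(z_*)>0.499$, and
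\begin{equation}\label{eq:num}
f(s,s)>0.6168,\qquad\mu<0.617,\qquad f(s,z_*)>0.6178 .
\end{equation}
For $z,z'\in\{s,z_*\}$ we also have $h(zz')>0.9999$ and $0.45<\tau zh(z')<0.46$.

Take $(\theta,w)=(4/5,\,5/8)$ in algorithm (a) and $(\theta,w)=(\tau,\varphi)$ in algorithm (b). We prove the bound $(C+o(1))L$, where
\[
C=1+\theta(1-h(w)).
\]
This equals $1.03645\ldots$ in (a) and $c$ in (b).

\medskip
\emph{The algorithms.} Delete isolated vertices and list the others by decreasing degree, so that the $i$th vertex has degree at most $2m/i$. The vertices with $2^j\le i<2^{j+1}$ form a \emph{class} of \emph{level} $a=\min(1,j/L)$. A class has $\lesssim m^a$ vertices, each of degree $\lesssim m^{1-a}$. In (b) we split every class further into $\lceil3/\delta\rceil$ classes of the same level, placing the vertices independently and uniformly. In both algorithms there are $K=m^{o(1)}$ classes. The first stage includes $O(\log K)=o(L)$ tests from a superimposed code~\cite{dyachkov}, which identify the one or two classes containing a defective.

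The other $\theta L$ tests of the first stage form $Q$ blocks of length $k=\theta L/Q$, where $Q\to\infty$ slowly enough. We omit roundings, which change all exponents by $o(1)$. For a class $A$ of level $a$ put $\ell_A=\theta\min(1,3a)$ and
\[
z_A=\begin{cases}
w&\text{if }a>2/3,\\
z_*&\text{in (b), if }a\in J:=(c/2,\ c/2+0.0002\tau],\\
s&\text{otherwise.}
\end{cases}
\]
A column with distribution $\nu_A$ uses the first $Q\ell_A/\theta$ blocks. In each of them it is an independent uniform word with $z_Ak$ zeros, and in the other blocks it is zero.

Vertices get independent columns, with one exception. In (b) put $r_A=\tau sh(z_A)$. If $r_A<a\le2/3$, we draw a list of only $m^{r_A}$ independent columns from $\nu_A$, and every vertex of $A$ picks an entry of the list independently and uniformly. Vertices with the same entry form a \emph{cluster}, and we put $a'=r_A$. In all other cases the clusters are single vertices and $a'=a$. By the tail bound, clusters have size $\lesssim m^{a-a'}$.

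The second stage is a shortest non-adaptive search among the edges consistent with the first stage. So the answer is always correct, and it remains to count the tests.

\medskip
\emph{Probabilities of outcomes.} Let the defectives lie in classes $A,B$ of levels $a\le b$, and let $y$ be the outcome on the blocks. The permutations within blocks that fix $y$ preserve $\nu_A$ and $\nu_B$, and act transitively on the compatible columns of either class. Hence $\rho_A\pi_A$ and $\rho_B\pi_B$ both equal the probability of $y$.

Consider one block used by both classes. For $\alpha=\sqrt2-1$ we have $2\alpha+\alpha^2=1$, and therefore $\sum_{x\vee x'=y}\alpha^{|x|+|x'|}=1$, where $|x|$ is the weight of $x$. So at most $(1+\sqrt2)^{(2-z_A-z_B)k}$ pairs of words with our weights have union $y$. For a given $x$, at most $2^{|x|}$ words $x'$ do. In a block used only by $B$, the word $x'$ is determined. Thus, for every $y$, the distributions $\nu_A,\nu_B$ satisfy the assumptions of Proposition~\ref{pr:residual} with
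\begin{equation}\label{eq:worst}
\begin{aligned}
H&=\ell_A\bigl(\psi(z_A)+\psi(z_B)\bigr)+(\ell_B-\ell_A)h(z_B),\\
H_A&=\ell_Bh(z_B)-\ell_A(1-z_A),\qquad H_B=\ell_A\bigl(h(z_A)-1+z_B\bigr).
\end{aligned}
\end{equation}

If $a>1/3$, both classes use all blocks. In this case call $y$ \emph{typical} if its fraction of zeros in each block is within $1/Q$ of $z_Az_B$. For typical $y$, Stirling's formula gives the exponents
\begin{equation}\label{eq:typ}
H=\theta h(z_Az_B),\qquad H_A=\theta z_Ah(z_B),\qquad H_B=\theta z_Bh(z_A),
\end{equation}
and these are exact up to $o(1)$.

In (b) fix the defective edge. Its endpoints share a class with probability at most $\delta/3$. If they do not, their columns are independent. Then, for $a>1/3$, Hoeffding's bound for the hypergeometric distribution shows that $y$ is atypical with probability at most $2Q\exp(-\Omega(L/Q^3))\le\delta/3$. So in (b) we may assume that $A\ne B$, and that $y$ is typical if $a>1/3$. All our uses of the tail bound and of Proposition~\ref{pr:residual}, over all pairs of classes, fail with total probability at most $1/m\le\delta/3$. In (a) we fix columns for which none of them fails.

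\medskip
\emph{Two ways to finish.} We count the tests of both stages in units of $L$, up to $o(1)$. Applying Proposition~\ref{pr:residual} to the edges between $A$ and $B$ gives the cost
\begin{equation}\label{eq:direct}
\max\{\theta+\sigma-H+\min(d_A,d_B),\ \ \theta+d_A+d_B\},
\end{equation}
with $4d_A$ in place of $d_A+d_B$ if $A=B$.

This bound remains valid in the presence of lists if $a>1/3$. To see this, condition on the lists, so that the columns become independent samples from their empirical distributions. If $A$ has a list, then by the tail bound the new values of $\rho_A$ and $\pi_B$ are $\lesssim\max(\rho_A,m^{-r_A})$ and $\lesssim\max(\pi_B,m^{-r_A})$. But $\rho_A\ge\pi_B\gtrsim m^{-r_A}$ by~\eqref{eq:typ}, because $z_B\le s$. If $A$ has no list, these two values do not increase. The same applies with $A$ and $B$ exchanged. So all four probabilities grow by a factor of at most $m^{o(1)}$.

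If $A\ne B$ and $a'+b'\le1$, we may instead apply Proposition~\ref{pr:residual} to the complete bipartite graph on the clusters. In the same stage, separate tests inside $A$ and inside $B$ read the index of each defective within its cluster. With $d_A'=(b'-H_A)^+$ and $d_B'=(a'-H_B)^+$, the cost is
\begin{equation}\label{eq:cluster}
\max\{\theta+a+b-H+\min(d_A',d_B'),\ \ \theta+d_A'+d_B'+(a-a')+(b-b')\}.
\end{equation}
We check that one of these costs is always at most $C$.

\medskip
\emph{Case 1: $a>2/3$.} By~\eqref{eq:worst}, $H_A=H_B>0.57\theta>1/3$, so $d_A=d_B=0$. We can take $H=\theta h(w)$. In (a) this follows from~\eqref{eq:worst}, since $2\psi(5/8)>0.955>h(5/8)$. In (b) it follows from~\eqref{eq:typ}, since $h(\varphi^2)=h(\varphi)$. Then~\eqref{eq:direct} equals $C$.

\medskip
\emph{Case 2: $a\le2/3<b$.} Use~\eqref{eq:worst} and~\eqref{eq:direct}; a list can occur here only if $a>1/3$. Since $\psi(z_A)+\psi(w)>0.97>h(w)$, we have $H\ge\theta h(w)$. Next, $H_B\ge0.49\ell_A\ge\min(a,1/3)\ge\sigma-b$, so $d_B=0$. Finally, $H_A\ge\theta h(w)-a$, so $d_A\le1-\theta h(w)$. Both terms of~\eqref{eq:direct} are at most $C$.

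\medskip
\emph{Case 3: $a\le1/3$ and $b\le2/3$.} Use~\eqref{eq:worst} and~\eqref{eq:cluster}. We have $a'=a$ and $H_B\ge0.57\ell_A\ge a$, so $d_B'=0$. Also $H_A\ge0.57\ell_B$. Hence $d_A'+b-b'=b-\min(b',H_A)$ is zero if $b\le1/3$, and is at most $2/3-0.57\theta$ otherwise. The second term of~\eqref{eq:cluster} is therefore below $1.02$.

The first term is at most
\[
0.001+\bigl[\theta+a+b-\ell_A-0.87(\ell_B-\ell_A)\bigr].
\]
The bracket is affine in $(a,b)$ on the triangle $0\le a\le b\le1/3$ and on the square $[0,\frac13]\times[\frac13,\frac23]$. At their five vertices it takes the values $\theta$, $\frac13+0.13\theta$, $\frac23+0.13\theta$, $\frac23$ and $1$. So the first term is at most $1.001$. If $A=B$, then $d_A=d_B=0$, and~\eqref{eq:direct} gives the same estimate.

\medskip
\emph{Case 4: $1/3<a\le b\le2/3$.} Use~\eqref{eq:worst} in (a) and~\eqref{eq:typ} in (b). In both, $H_A,H_B>0.45$. The numbers $\sigma-a$ and $\sigma-b$ are at most $2/3$, and their sum is at most $1$. Hence $\theta+d_A+d_B<\theta+0.22\le1.02$.

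In (a) we have $H=\theta$ and $H_A=H_B>0.4636$. Since $\sigma-b\le1/2$, we get $d_B<0.0364$. The first term of~\eqref{eq:direct} is thus below $1.0364<C$. If $A=B$, then also $\theta+4d_A<1$. This proves part (a).

In (b) the first term of~\eqref{eq:direct} is at most $\max\{1.0001,\ 2-b-\tau f(z_B,z_A)\}$, and the same holds with the classes exchanged. By~\eqref{eq:c}, it is at most $c$ provided that
\[
b-c/2\ge\tau\bigl(\mu-f(z_B,z_A)\bigr)\qquad\text{or}\qquad a-c/2\ge\tau\bigl(\mu-f(z_A,z_B)\bigr).
\]
By~\eqref{eq:num}, the first condition holds if $b$ lies to the right of $J$. It also holds if $a,b\in J$, since $f(z_*,z_*)=\mu$. The second holds if $b\in J$ and $c/2-0.0008\tau\le a\le c/2$.

Two possibilities remain: either $b\le c/2$, or $b\in J$ and $a<c/2-0.0008\tau$. In both we use~\eqref{eq:cluster}. Since $z_A=s$, we have $H_A=r_B\ge b'$, so $d_A'=0$. The first term equals $a+b+\tau(1-h(sz_B))$. If $b\le c/2$, this is $a+b\le c$. Otherwise it is at most $c+(-0.0008+0.0002+0.0001)\tau<c$. The second term is at most $\tau+(a-0.45)^++(b-0.45)^+<1$. This proves part (b).
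\end{proof}

\section*{Optimal non-adaptive algorithm for bipartite graphs}
\begin{theorem}\label{th:one}
In every bipartite graph with at most $m$ edges, the defective edge can be found with $\frac43L+O(\sqrt L)$ deterministic non-adaptive tests. Some such graphs require $(\frac43-o(1))L$ tests.
\end{theorem}
\begin{proof}
For the lower bound, take a random bipartite graph with sides of size $n=\lceil m^{2/3}\rceil$ and edge probability $m/(2n^2)$. With probability $1-o(1)$ it has at most $m$ edges. Fix $0<\varepsilon<1/3$ and let $T=\lfloor(4/3-\varepsilon)L\rfloor$. By Proposition~\ref{pr:rainbow}, a fixed list of $T$ tests distinguishes all edges with probability $\exp(-\Omega(m^{2/3+\varepsilon}))$. There are only $2^{2nT}$ lists, so with probability $1-o(1)$ none of them works.

For the upper bound, form the degree classes separately on each side. Class $j$, where $0\le j\le L$, has at most $2^j$ vertices, each of degree at most $m/2^j$. With $O(\log L)$ tests we learn the classes of both defectives. It remains to distinguish edges that join the same two classes.

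Put $\omega=\lceil\sqrt L\rceil$, $S=\lceil4L/3\rceil+6\omega$ and $k_j=j+2\omega$. A vertex of class $j$ gets a word of length $k_j$. Its column has length $S$ and consists of this word padded with zeros. Words of one side are written from the top down, and words of the other side from the bottom up. So the words of classes $i$ and $j$ overlap in suffixes of length $l=k_i+k_j-S$, if this number is positive. Their prefixes, of lengths $S-k_j$ and $S-k_i$, can be read from the outcome.

Process the vertices in nondecreasing order of class. A word is \emph{admissible} for the current vertex $v$, of class $j$, if
\begin{enumerate}
\item each of its suffixes has at least as many zeros as ones;
\item it has not been used in the class of $v$;
\item with this word, distinct edges that join the same two classes and have both endpoints processed get distinct outcomes.
\end{enumerate}
We choose an admissible word uniformly at random. Call an earlier neighbor of $v$ \emph{repeated} if its word overlaps that of $v$, and its prefix of length $S-k_j$ equals that of a still earlier neighbor of $v$ from the same class. We stop with failure if $v$ has at least $\omega$ repeated neighbors.

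If we do not stop, at least a $2^{-2\omega}$ fraction of all words is admissible. Indeed, any $r$ distinct words are distinguished by some $r-1$ coordinates. So the new edges at $v$ are distinguished from one another once we prescribe at most $\omega$ zeros in its word. Condition~1 holds for $\binom{k_j}{\lfloor k_j/2\rfloor}$ words and is preserved when ones are changed to zeros. Hence at least a $2^{-\omega}/(k_j+1)$ fraction of words satisfy it and have the prescribed zeros. Condition~2 excludes a fraction of at most $2^{-2\omega}$.

It remains to compare a new edge $uv$ with an old edge $u'v'$, where $u$ and $u'$ have class $i\le j$. If $l\le0$, condition~2 distinguishes them. Otherwise their outcomes can agree only if $u'$ has the same visible prefix as $u$, which leaves at most $2^l$ choices of $u'$. The word of $u$ has at most $l/2$ ones in the overlap, so each old edge excludes at most $2^{l/2}$ words. For each $i$ the excluded fraction is at most
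\[
\frac m{2^j}\cdot2^l\cdot\frac m{2^i}\cdot2^{l/2-k_j}=2^{2L+(i-j)/2+4\omega-3S/2}\le2^{-5\omega}.
\]
This proves the claim for large $m$.

Finally, we bound the probability of failure. A vertex $v$ of class $j$ can have a repeated neighbor only if $2k_j>S$, and then $j>2L/3+\omega$. Put $D=m/2^j$. Given all previous choices, a neighbor of $v$ becomes repeated with probability at most $D2^{2\omega+k_j-S}$. So the probability of stopping at $v$ is at most
\[
\bigl(D^22^{2\omega+k_j-S}\bigr)^\omega\le2^{-3\omega^2}\le m^{-3}.
\]
There are at most $2m$ vertices, so the process succeeds with positive probability. The total number of tests is $S+O(\log L)$.
\end{proof}

\end{document}
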